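# The Space Complexity of Differentially Private Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much memory is needed for online submodular maximization with $(\varepsilon,\delta)$-differential privacy (DP). A learner selects $k$ of $n$ items in each of $T$ rounds, and the payoff functions may depend on its earlier selections. The space needed for sublinear $(1-1/e)$-regret is
$$\widetilde\Theta\Big(\min\Big\{n,\ \frac{k^{3/2}\sqrt{n\log(1/\delta)}}{\varepsilon}\Big\}\Big).$$
With less space, regret is linear at every constant approximation ratio, however long the horizon. In particular, pure privacy requires $\Omega(n)$ bits, while $\widetilde O(k\sqrt n)$ bits suffice without privacy. For streams fixed in advance, we show that a private learner with $s$ bits has regret $\Omega(\min\{T,nk/(\varepsilon s)\})$. Both lower bounds are unconditional.

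## 1 Introduction

A retailer that learns which products to display must protect its customers' data, and its catalogue may be too large to keep statistics on every product. We study how these two constraints interact.

In online submodular maximization, a learner chooses a set $S_t$ of at most $k$ items from a ground set $U$ of size $n$. It then observes a monotone submodular function $f_t$, which represents customer $t$, and earns $f_t(S_t)$. Its $\alpha$-regret is
$$\mathcal R_T^\alpha=\alpha\max_{|S|\le k}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(S_t).$$

Perez-Salazar and Cummings (2020) gave the first private algorithms with sublinear regret at $\alpha=1-1/e$. Their algorithms store $kn$ weights. They also describe a trade-off for their bandit algorithm, in which extra space removes an additive term from $\delta$. We ask how far the space can be reduced, and whether a smaller $\delta$ costs memory for *every* algorithm.

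**Motivating Example.** In their display model, customer $t$ clicks product $a$ with probability $p_a^t$, so $f_t(S)=1-\prod_{a\in S}(1-p_a^t)$. Suppose that products lose their appeal for a while after being displayed, so the site must keep finding fresh ones. A non-private site can follow short-lived trends. A private site cannot, because too few customers support each trend. It must find products with lasting appeal, and telling those apart from trends takes memory. Our lower bounds use only such *click functions*, with $p_a^t\in\{0,1\}$.

### 1.1 Our Results

Write
$$s^\star=\min\big\{n,\ k^{3/2}\sqrt{n\ln(1/\delta)}/\varepsilon\big\},$$
with $s^\star=n$ when $\delta=0$. Our main result combines Theorems 3 and 4, which give the parameter ranges.

**Theorem 1 (Informal).** *For each constant $\alpha>0$, an $(\varepsilon,\delta)$-DP learner with $o(s^\star)$ bits has $\alpha$-regret $\Omega(T)$ against some adaptive adversary, for every $T\ge n$. A polynomial-time $(\varepsilon,\delta)$-DP learner achieves sublinear $(1-1/e)$-regret with $s^\star\operatorname{polylog}(nT)$ bits.*

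Thus $\delta$ and space do trade off. The space grows as $\sqrt{\log(1/\delta)}$ until it reaches $n$.

The lower bound divides the learner's payoff into two parts. Fingerprinting limits the payoff from trends, and a communication argument limits the payoff from lasting products. The algorithm prepares a separate secret sample of the catalogue for each future display slot. It retires customers whose data have influenced too many displays, and we show that few are retired.

Our second result (Theorem 5) uses fixed streams and the original privacy definition of Perez-Salazar and Cummings.

**Theorem 2 (Informal).** *For each constant $\alpha>0$, a private learner with $s$ bits has $\alpha$-regret $\Omega(\min\{T,nk/(\varepsilon s)\})$ on some fixed stream.*

For fixed $k$ and $\varepsilon$, the logarithmic dependence on $n$ in their full-information regret bound therefore requires nearly linear space. We do not prove a matching upper bound for Theorem 2. Both lower bounds allow full information, so they also apply to bandit feedback.

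### 1.2 Related Work

Online submodular maximization was introduced by Streeter and Golovin (2008). The case $k=1$ is prediction from experts. For private experts, Asi et al. (2023) and Li and Ye (2026) prove regret lower bounds against adaptive adversaries, and Asi et al. (2026) obtain regret $\widetilde O(\sqrt T+1/\varepsilon)$ on fixed streams. These results do not restrict memory.

Memory bounds for non-private experts begin with Srinivas et al. (2022). The closest work to ours is Peng and Rubinstein (2023). They obtain regret $\widetilde O(\sqrt{nT/s})$ on fixed streams, and show that sublinear regret against adaptive adversaries takes $\widetilde\Theta(\sqrt n)$ space. We borrow their ideas of hiding good actions, penalizing recently played ones, grouping actions, and using each random sample once. Already for $k=1$, Theorem 1 raises their threshold to $\min\{n,\sqrt{n\log(1/\delta)}/\varepsilon\}$. Theorem 2 shows that the learning times $n/s$ and $1/\varepsilon$ multiply.

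Dinur et al. (2023) separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi (2026) prove unconditional separations for user-level privacy. Our bounds are unconditional and concern customers who appear once.

Our fingerprinting argument uses the Beta prior of Steinke and Ullman (2017) and the repeated records of Steinke and Ullman (2016). Proposition 2 is a sequential relative of the data processing inequality of Braverman et al. (2016). The learner's initial memory is handled by the area-theorem argument from coding theory (Méasson et al., 2008). The weights in Lemma 4 follow the non-oblivious approach of Filmus and Ward (2014) and Zhang et al. (2022). Retiring overused records is an idea of Kaplan, Mansour and Stemmer (2021).

## 2 Preliminaries

Write $f(a\mid S)=f(S\cup\{a\})-f(S)$. All functions $f:2^U\to[0,1]$ satisfy $f(\emptyset)=0$ and are monotone and submodular: $f(a\mid S)$ is nonnegative and nonincreasing in $S$. We assume $n\ge3$, $0<\varepsilon\le1$ and $0\le\delta\le1/2$. Information is measured in nats.

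**Definition 1 (Adversary).** An adversary is a sequence of $T$ maps, the $t$-th of which sends $(S_1,\dots,S_{t-1})$ to $f_t$. It is *oblivious* if every map is constant. Two adversaries are *neighbors* if they differ in one map.

**Definition 2 (Differential Privacy; Asi et al., 2023).** A learner is $(\varepsilon,\delta)$-DP if the laws $\mathbb P,\mathbb P'$ of $(S_1,\dots,S_T)$ under any two neighbors satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$. It is *obliviously* DP if this holds for oblivious neighbors.

The two notions coincide when $\delta=0$, since fixing the output sequence fixes both streams. If two adversaries differ in $r$ maps, *group privacy* gives $\mathbb P(E)\le e^{r\varepsilon}(\mathbb P'(E)+r\delta)$.

**Definition 3 (Space).** A learner has space $s$ if it carries only an $s$-bit state between rounds. It draws $S_t$ from this state, and computes the next state from the old one, $S_t$ and $f_t$. These randomized rules may depend on $t$.

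Our lower bounds also allow unlimited computation within a round and a free, secret, read-only random tape.

## 3 Lower Bound for Adaptive Adversaries

Assume that $k$ divides $n$; otherwise make the leftover items worthless, which at most halves $n$. Split $U$ into equal *categories* $U_1,\dots,U_k$. A *phase* has $\ell$ rounds, an *epoch* has $b$ phases, and a *window* has $m$ epochs. Let $B=b\ell$ and $W=mB$.

Let $\mu_0=\mathrm{Beta}(\beta,1-\beta)$ and $\mu_1=\mathrm{Beta}(1+\beta,1-\beta)$. Then $\mu_1$ has mean at least $1/2$, and $\frac{d\mu_1}{d\mu_0}(x)=x/\beta\le1/\beta$.

> **Construction 1.** All draws are independent, given their parameters.
>
> 1. Initially, put each item in a set $H$ with probability $\rho=32kW/n$.
> 2. In each window, put each item in a set $J$ with probability $1/2$. The items of $V=H\cap J$ are *durable*.
> 3. In each epoch, draw $\pi(a)\sim\mu_1$ for $a\in V$ and $\pi(a)\sim\mu_0$ for $a\notin V$.
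> 4. In each phase, put each item $a$ in a *profile* $X$ with probability $\pi(a)$.
> 5. In round $t$, draw $j_t\in[k]$ uniformly. Let $O_t$ contain the items displayed earlier in the window. Set $f_t(S)=1$ if $S$ meets $(X\cap U_{j_t})\setminus O_t$, and $f_t(S)=0$ otherwise.
>
> After the last complete window, set $f_t=0$.

**Theorem 3.** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. Suppose $k\le cn$, $\varepsilon\le ck$, $\delta\le(\varepsilon/k)^4$ and $T\ge n$. Every $(\varepsilon,\delta)$-DP learner with space $s\le cs^\star$ has $\mathbb E[\mathcal R_T^\alpha]\ge\alpha T/32$ against some adversary that uses click functions.*

**Proof of Theorem 3.** Put $L=\ln(1/\delta)$, $\beta=\alpha/128$, $\theta=\beta^3/2304$ and $n'=\theta^2n/k$. Choose
$$b=\Big\lfloor\frac{\beta^2}2\min\Big\{\frac k\varepsilon,\sqrt{n'}\Big\}\Big\rfloor,\qquad \ell=\Big\lfloor\min\Big\{\frac{kL}{8\varepsilon},\frac{n'}b\Big\}\Big\rfloor .$$
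For small $c$ we have $b\ge1$ and $L\ge8$, and both entries defining $\ell$ are at least $2b/\beta^2$. Hence
$$b\le\beta^2k/\varepsilon,\qquad b\le\beta^2\ell,\qquad \varepsilon\ell/k\le L/8.\tag{1}$$
Checking the two cases in the definition of $b$ gives
$$\tfrac{\beta^2}{64}\min\{n',k^2L/\varepsilon^2\}\le B\le n'.$$

Let $\sigma=\sqrt{nkB}$, so that $\sigma=\Omega_\alpha(s^\star)$ and $\sigma\le\theta n$. Set $m=\lfloor\theta n/\sigma\rfloor\ge1$. For small $c$,
$$\theta\sigma/2\le kW\le\theta\sigma,\qquad \rho\le\beta/12,\qquad s\le\beta\theta\sigma/6.\tag{2}$$

We use three lemmas, proved in Appendix A. The second uses only privacy, and the third only the space bound.

**Lemma 1.** *Let $S^*$ contain a uniformly random item from each nonempty $H\cap U_j$. Then $\mathbb E f_t(S^*)\ge1/8$ in every round of a complete window.*

**Lemma 2.** *Fix an epoch with profiles $X_1,\dots,X_b$. Let $D_i$ contain the items whose first display in the window occurs in phase $i$ of this epoch. Then $\sum_i\mathbb E|(D_i\cap X_i)\setminus V|\le5\beta kB$.*

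**Lemma 3.** *The set $O$ of all items displayed in a window satisfies $\mathbb E|O\cap V|\le3\beta kW$.*

Since $j_t$ is independent of $(S_t,O_t,X)$,
$$\mathbb E f_t(S_t)\le\tfrac1k\,\mathbb E|(S_t\setminus O_t)\cap X|.$$
By Lemmas 2 and 3, the learner earns at most $8\beta W=\alpha W/16$ per window in expectation. By Lemma 1, $S^*$ earns at least $W/8$. As $W\le n\le T$, complete windows cover at least $T/2$ rounds. The expected regret is therefore at least $\alpha T/32$, and some fixing of the adversary's random choices attains this bound. ∎

## 4 A Matching Algorithm

Fix an accuracy $\gamma\in(0,1/4]$. In round $t$ the learner draws $a_t^1,\dots,a_t^k$ and displays $S_t=S_t^k$, where $S_t^i=\{a_t^1,\dots,a_t^i\}$. Define
$$\bar g_t(a)=\sum_{i=1}^kc_i\,f_t(a\mid S_t^{i-1})\in[0,1],\qquad c_i=\frac1k\Big(1-\frac1k\Big)^{k-i},$$
and let $g_t$ be $\bar g_t$ rounded down to multiples of $\gamma/k$.

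For $\delta>0$ and a large absolute constant $C$, put $\varepsilon'=\varepsilon/12$, $L'=\ln(16/\delta)$, and
$$B=\Big\lceil\frac{Ck^2L'\ln^2n}{\gamma^4\varepsilon^2}\Big\rceil,\quad P=\Big\lceil\sqrt{\frac n{kB}}\Big\rceil,\quad q=\frac{k\ln n}{\gamma^2B},\quad Q=\frac{k\ln n}{\gamma^4}.$$
Partition $U$ into $N=\lceil n/P\rceil$ *blocks* $G_1,\dots,G_N$ of size at most $P$. Divide time into $m$ epochs of $B$ rounds, padding with zero functions if necessary. Let $\lambda_0=\varepsilon'\sqrt{\ln N/(mN)}$.

> **Algorithm 1.** In each epoch $u=1,\dots,m$:
>
> 1. Form the distribution $w_u(j)\propto\exp(\lambda_0\sum_{u'<u}\hat y_{u'}(j))$ on blocks, and let $\bar w_u(a)=w_u(j)/|G_j|$ for $a\in G_j$. Create a *ticket* for each of the epoch's $kB$ slots $(t,i)$, and give it an independent block drawn from $w_u$. Draw a uniform *probe* block $J_u$. No customer is *live* yet.
> 2. In each round $t$ of the epoch:
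>    - **Display.** Ticket $(t,i)$ picks $a_t^i$ from its block. With probability $\gamma$ it picks uniformly. Otherwise it picks $a$ with probability proportional to $(1+\gamma)^{v(a)}$, where $v(a)$ counts the votes of live customers for $a$ on this ticket.
>    - **Retire.** A live customer gets a *strike* for each $i$ such that she marked $a_t^i$ on ticket $(t,i)$. Each strike is independently *fatal* with probability $1/Q$. Customers with a fatal strike, or with at least $Q$ strikes in total, cease to be live.
>    - **Admit.** If $\langle\bar w_u,g_t\rangle\le1/(\gamma^2k)$, customer $t$ becomes live. In that case, on each unused ticket and for each item $a$ in its block, she leaves a *vote* with probability $qg_t(a)$ and a *mark* with the same probability, all independently.
> 3. Define $y_u(j)=\frac1B\max_{a\in G_j}\sum_{t\text{ live}}g_t(a)$. Compute $y_u(J_u)$ from the values of $g_t$ on the probe block, which are stored during the epoch. Draw $\zeta_u\in\{-1,1\}$ with mean $\varepsilon'y_u(J_u)$. Set $\hat y_u(j)=(N/\varepsilon')\zeta_u\mathbf 1\{j=J_u\}$.
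>
> If an epoch creates more than $18kBP\gamma^{-4}\ln n\ln(eT)$ votes and marks, halt and display $\emptyset$ thereafter.

If $\delta=0$ or $kB>n$, we use a *simple version*. It sets $B=P=1$, draws the $k$ items independently from $w_t$, and runs Step 3 with $y_t=g_t$.

**Theorem 4.** *This learner is $(\varepsilon,\delta)$-DP and has space $s^\star\operatorname{poly}(\log(nT),1/\gamma)$. If $T\ge kn^2\ln n/(\varepsilon\gamma)^2$, then $\mathbb E[\mathcal R_T^{1-1/e}]=O(\gamma T)$ against every adversary.*

Taking $\gamma=1/\log T$ for large $T$ gives the upper bound in Theorem 1.

**Proof of Theorem 4.** Call the algorithm without its halting rule the *ideal run*. In that run, a ticket affects nothing until it is used, so its block, votes and marks can be regarded as drawn at that moment. Given the earlier items, strikes and probes, the items $a_t^1,\dots,a_t^k$ are therefore independent with a common law $p_t$.

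The following lemmas concern the ideal run and are proved in Appendix B. Lemmas 4 and 5 also hold for the simple version.

**Lemma 4.** *We have $\mathbb E\langle p_t,g_t\rangle\le1/k$. For every random set $K$ of rounds,*
$$\mathbb E[\mathcal R_T^{1-1/e}]\le\gamma T+\mathbb E[T-|K|]+k\,\mathbb E\Big[\max_a\sum_{t\in K}g_t(a)-\sum_{t=1}^T\langle p_t,g_t\rangle\Big].$$

**Lemma 5.** $\mathbb E[\max_j\sum_uy_u(j)-\sum_u\langle w_u,y_u\rangle]\le4\sqrt{mN\ln N}/\varepsilon'$.

**Lemma 6.** *In each epoch, $k\,\mathbb E[B\langle w_u,y_u\rangle-\sum_t\langle p_t,g_t\rangle]\le6\gamma B$. In expectation, at most $11\gamma B$ of the epoch's customers are not live at its end.*

**Lemma 7.** *The ideal run is $(\varepsilon,\delta/2)$-DP.*

**Lemma 8.** *The halting condition is met with probability at most $e^{-B}/T$.*

*Regret.* Let $K$ consist of the customers who are live at the ends of their epochs. Then $\max_a\sum_{t\in K}g_t(a)\le B\max_j\sum_uy_u(j)$. Lemmas 4–6 bound the regret by
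$$18\gamma T+48k\sqrt{TBN\ln n}/\varepsilon.$$
This is $O(\gamma T)$, because $kBN\le n^2$. Halting adds at most $1$. For the simple version, the same bound follows from Lemmas 4 and 5 with $K=[T]$.

*Privacy.* Lemmas 7 and 8 give the additive parameter $\delta/2+(1+e)e^{-B}\le\delta$. In the simple version, $f_t$ is used only to draw $\zeta_t$. Each outcome of $\zeta_t$ has probability between $(1-\varepsilon')/2$ and $(1+\varepsilon')/2$, so this version is $(\varepsilon,0)$-DP.

*Space.* The state holds $N$ integer counters, $kB$ tickets, their votes and marks, $B$ strike counters and $BP$ probe values. When $kB\le n$, both $N$ and $kBP$ are at most $2\sqrt{nkB}\le2n$. The simple version holds $n$ counters, and is used only when $\delta=0$ or $n<\sqrt{nkB}$. The bound follows. ∎

Without privacy, one can take $q=1$ and $B=\lceil k\ln n/\gamma^2\rceil$, admit everyone, retire nobody, never halt, and store only vote counts. The same regret proof then gives the space bound $\widetilde O(k\sqrt n)$ quoted in the abstract.

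## 5 Extension to Oblivious Adversaries

An oblivious adversary cannot penalize displayed items, so a learner can keep a durable item once it finds one. Privacy still slows the search. Trends can last $k/\varepsilon$ rounds without becoming useful, and the learner needs about $n/s$ such periods to find the durable items.

**Theorem 5.** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. Suppose $k\le cn$ and $\delta\le c\varepsilon/k$. Every obliviously $(\varepsilon,\delta)$-DP learner with space $s\ge1$ satisfies*
$$\mathbb E[\mathcal R_T^\alpha]\ge c\min\{T,\ nk/(\varepsilon s)\}$$
*on some fixed stream of click functions.*

The proof is in Appendix C.

## Appendix A: Proofs for the Lower Bound

### A.1 Proof of Lemma 1

Let $H_j=H\cap U_j$. Its size is binomial with mean $32W$, so $|H_j|\ge16W$ with probability at least $3/4$. On that event, the random item of $H_j$ lies in $X\setminus O_t$ with probability at least
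$$\frac{|V\cap X\cap U_j|}{|H_j|}-\frac{|O_t\cap U_j|}{16W}.$$
Given $H$, the first term has mean at least $1/4$. Since $|O_t|\le kW$, the second averages to at most $1/16$ over $j=j_t$. Thus $\mathbb E f_t(S^*)\ge3/16-1/16$. ∎

### A.2 Proof of Lemma 2

Fix a phase and a category $j$. A *modified run* replaces $X\cap U_j$ in this phase by a fresh sample and keeps the adversary's other random choices.

**Proposition 1.** *Let $Y\le Y_{\max}$ be a function of the displayed sets and the adversary's original random choices, where $Y_{\max}\ge0$. Let $Y'$ be the same function evaluated on the sets displayed in the modified run. If $\mathbb E[e^{Y'}\mid j_1,\dots,j_T]\le1$, then, with $x=\varepsilon\ell/k$,*
$$\mathbb EY\le x+1+3Y_{\max}(\ell/k)e^{2x}\delta.$$

*Proof.* Condition on $j_1,\dots,j_T$, and let $r$ count the rounds of the phase with $j_t=j$. The two adversaries differ in at most $r$ maps. Group privacy and Markov's inequality give
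$$\Pr(Y>y)\le\min\{1,e^{r\varepsilon-y}\}+re^{r\varepsilon}\delta.$$
Integrating over $[0,Y_{\max}]$ bounds the conditional mean by $r\varepsilon+1+Y_{\max}re^{r\varepsilon}\delta$. Finally, $r\sim\mathrm{Bin}(\ell,1/k)$, so
$$\mathbb E[re^{r\varepsilon}]=\tfrac\ell ke^\varepsilon\big(1+\tfrac{e^\varepsilon-1}k\big)^{\ell-1}\le3\tfrac\ell ke^{2x}.\qquad∎$$

We now prove the lemma, identifying sets with their indicators. Let $D=\bigcup_iD_i$, so $|D|\le kB$. Condition on all randomness except the vectors $\pi$; this determines $D$. For $a\notin V$, the Beta posterior of $\pi(a)$ has mean $(\beta+\sum_iX_i(a))/(1+b)$. Therefore
$$\mathbb E\sum_{a\in D\setminus V}(\pi(a)-\beta)=\mathbb E\sum_{a\in D\setminus V}\sum_i(X_i(a)-\pi(a)).$$
Writing $X_i=\pi+(X_i-\pi)$ and using this identity gives
$$\sum_i\mathbb E|(D_i\cap X_i)\setminus V|\le\beta kB+\sum_{i,j}\mathbb EZ_{ij},$$
where
$$Z_{ij}=\sum_{a\in U_j\setminus V}\big(D(a)+D_i(a)\big)\big(X_i(a)-\pi(a)\big).$$

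Put $\lambda=\beta/b$ and $Y=\lambda Z_{ij}-\frac{\lambda^2}2|D\cap U_j|$. Modify phase $i$ and category $j$. Given $\pi$ and $V$, the sets displayed in the modified run are independent of the original $X_i\cap U_j$. The coefficients in $Z_{ij}$ lie in $[0,2]$ and vanish outside $D$. Hoeffding's lemma therefore verifies the hypothesis of Proposition 1.

We may take $Y_{\max}=2\lambda kB=2\beta k\ell$. Since $x\le L/8$ by (1), the last term in Proposition 1 is
$$6\beta\ell^2e^{2x}\delta\le(k/\varepsilon)^2e^{4x}\delta\le(k/\varepsilon)^2\sqrt\delta\le1.$$
So $\mathbb EY\le x+2$. Summing over $i,j$ and using (1),
$$\sum_{i,j}\mathbb EZ_{ij}\le\frac\lambda2\,bkB+\frac{bk(x+2)}\lambda=\frac{\beta kB}2+\frac{b^2\varepsilon\ell+2b^2k}\beta\le4\beta kB.\qquad∎$$

### A.3 Proof of Lemma 3

**Proposition 2.** *Let $\mu_0,\mu_1$ be distributions with $d\mu_1/d\mu_0\le1/\beta$. Let $V\subseteq U$ and $\xi$ be jointly distributed. Given them, draw independent $\pi_u(a)\sim\mu_{V(a)}$ for $u\in[m]$ and $a\in U$. Let $M_u$ be computed from $(\xi,M_{<u},\pi_u)$ and fresh coins. Suppose that $M=(M_1,\dots,M_m)$ takes at most $e^h$ values, and that the set $O$ is a function of $(\xi,M)$.*

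*Put $\nu_a=\Pr(a\in V\mid V\setminus\{a\},\xi)$. For $0<\rho\le1/6$,*
$$\mathbb E|O\cap V|\le12\rho\,\mathbb E|O|+\frac{24\rho h}{\beta^2}+\sum_a\mathbb E\big[\nu_a\mathbf 1\{\nu_a>3\rho\}\big].$$

*Proof.* Fix $a$ and condition on $(V\setminus\{a\},\xi)$. The last sum covers the case $\nu_a>3\rho$, so assume $0<\nu_a\le3\rho$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws given $a\notin V$ and $a\in V$. Let $I_0=\sum_uI(\pi_u(a);M_u\mid M_{<u})$, computed under $\mathbb P_0$.

The likelihood ratio of $M_{\le u}$ is the $\mathbb P_0$-martingale $\Lambda_u=L_1\cdots L_u$, where
$$L_u=\mathbb E_0\Big[\frac{d\mu_1}{d\mu_0}(\pi_u(a))\ \Big|\ M_{\le u}\Big].$$
Here $|L_u-1|$ is at most $1/\beta$ times the total variation distance between $\mu_0$ and the posterior of $\pi_u(a)$. Pinsker's inequality gives $\sum_u\mathbb E_0(L_u-1)^2\le I_0/(2\beta^2)$.

Stop the martingale when it first exceeds $2$, or at time $m$, and call the result $\Lambda$. Orthogonality of increments gives $\mathbb E_0(\Lambda-1)^2\le2I_0/\beta^2$. Since $z\le2(z-1)^2$ for $z\ge2$,
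$$\mathbb P_1(\Lambda>2)=\mathbb E_0[\Lambda\mathbf 1\{\Lambda>2\}]\le4I_0/\beta^2.$$
On the complementary event, $\Lambda_m\le2$. Using $\nu_a\le6\rho(1-\nu_a)$, we obtain
$$\nu_a\mathbb P_1(a\in O)\le6\rho(1-\nu_a)\big(2\,\mathbb P_0(a\in O)+4I_0/\beta^2\big).$$
The average of the right side is at most
$$12\rho\Pr(a\in O)+\frac{24\rho}{\beta^2}\sum_uI(\pi_u(a);M_u\mid M_{<u},V,\xi).$$
The coordinates of $\pi_u$ are independent given $(M_{<u},V,\xi)$. Summed over $a$, the information terms are therefore at most $\sum_uI(\pi_u;M_u\mid M_{<u},V,\xi)\le h$. ∎

To prove the lemma, let $\chi$ consist of the learner's tape and its state at the start of the window. Put $\xi=(\chi,J)$. Let $M_u$ consist of the state after epoch $u$ and the set of items first displayed in that epoch. The epoch can be simulated from $(\xi,M_{<u},\pi_u)$, so Proposition 2 applies with
$$h\le m\big(s+kB\ln\tfrac{en}{kB}\big)\le3m\sigma\le3\theta n.$$
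By (2) and the choices of $\rho$ and $\theta$, each of the first two terms in the proposition is at most $\beta kW$.

The third term measures what the learner remembers about $H$. Let $J_z$ contain each item independently with probability $z$, and put $\psi(z)=I(H\cap J_z;\chi\mid J_z)$. Differentiating this polynomial and using the chain rule,
$$\psi'(z)=\sum_aI\big(H(a);\chi\ \big|\ H\cap J_z\setminus\{a\},\ J_z\setminus\{a\}\big).$$
The coordinates of $H$ are independent, so conditioning on more of them can only increase each summand. Hence $\psi'$ is nondecreasing, and
$$\psi'(1/2)\le2\psi(1)=2I(H;\chi)\le2s.$$

For $\nu\ge3\rho$, the binary divergence satisfies $\mathrm{KL}(\nu\|\rho)\ge\nu\ln(\nu/\rho)-\nu+\rho\ge\nu/3$. If $a\notin J$, then $\nu_a=0$. Since $J$ is independent of $(H,\chi)$, the mean of $\mathrm{KL}(\nu_a\|\rho)$ given $a\in J$ is the $a$-th summand of $\psi'(1/2)$. The third term is thus at most $\frac32\psi'(1/2)\le3s\le\beta kW$. ∎

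## Appendix B: Proofs for the Algorithm

### B.1 Proof of Lemma 4

Let $d_t=\sum_ic_if_t(S_t^{i-1})\ge0$. The function $f_t$ is determined before the round, and $a_t^i$ has law $p_t$ given $S_t^{i-1}$. Hence
$$\mathbb E[k\langle p_t,\bar g_t\rangle+d_t]=\mathbb E\sum_i\big(kc_if_t(S_t^i)-(k-1)c_if_t(S_t^{i-1})\big)=\mathbb Ef_t(S_t).$$
The sum telescopes because $(k-1)c_i=kc_{i-1}$. As $g_t\le\bar g_t$, the first claim follows.

For $|S|\le k$, submodularity and $\sum_ic_i\ge1-1/e$ give
$$(1-1/e)f_t(S)-d_t\le\sum_{a\in S}\bar g_t(a)\le\gamma+\sum_{a\in S}g_t(a).$$
Use this for $t\in K$, and bound the left side by $1$ for other $t$. Sum over $t$, maximize over $S$, and apply the identity above. ∎

### B.2 Proof of Lemma 5

The bound is trivial if $N=1$ or $m<N\ln N$. Otherwise $|\lambda_0\hat y_u(j)|\le1$. The probe does not affect its own epoch. So, given the earlier epochs and $y_u$, the estimate $\hat y_u(j)$ has mean $y_u(j)$ and second moment $N/\varepsilon'^2$.

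Let $\Delta=\ln N/\lambda_0+\lambda_0mN/\varepsilon'^2$. The second-order Hedge inequality gives
$$\mathbb E\Big[\max_j\sum_u\hat y_u(j)-\sum_u\langle w_u,\hat y_u\rangle\Big]\le\frac{\ln N}{\lambda_0}+\lambda_0\,\mathbb E\sum_u\langle w_u,\hat y_u^2\rangle=\Delta.$$
Also, $e^z\le1+z+z^2$ on $[-1,1]$ shows that $e^{\lambda_0(y_u(j)-\hat y_u(j))}$ has conditional mean at most $e^{\lambda_0^2N/\varepsilon'^2}$. Multiplying over $u$, summing over $j$ and applying Jensen's inequality yields $\mathbb E\max_j\sum_u(y_u(j)-\hat y_u(j))\le\Delta$. The total is $2\Delta$, as claimed. ∎

### B.3 Proof of Lemma 6

Drop the epoch index. For a set $A$ of customers, let $v_A(a)=\sum_{\tau\in A}v_\tau(a)$, with independent $v_\tau(a)\sim\mathrm{Ber}(qg_\tau(a))$. Write $\mathbb E_v$ for expectation over these votes alone. Let $x_{A,j}$ be the distribution on $G_j$ proportional to $(1+\gamma)^{v_A}$, and define
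$$\phi_j(A)=\mathbb E_v\ln\Big(\frac1{|G_j|}\sum_{a\in G_j}(1+\gamma)^{v_A(a)}\Big).$$
This potential is nondecreasing in $A$, and $\phi_j(\emptyset)=0$.

Let $A_t$ be the live set at the start of round $t$. Put $r_{t,j}=\mathbb E_vx_{A_t,j}$ and $r_t=\sum_jw(j)r_{t,j}$, so $p_t=\gamma\bar w+(1-\gamma)r_t$. Then
$$\phi_j(A_t\cup\{t\})-\phi_j(A_t)=\mathbb E_v\ln\big(1+\gamma\langle x_{A_t,j},v_t\rangle\big)\le q\gamma\langle r_{t,j},g_t\rangle.\tag{3}$$

**Payoff.** The final potential is at least $q\ln(1+\gamma)By(j)-\ln n$. Since $A_{t+1}\subseteq A_t\cup\{t\}$, summing (3) gives
$$\sum_t\langle r_{t,j},g_t\rangle\ge(1-\gamma)By(j)-\gamma B/k.$$
Averaging over $j\sim w$, we get
$$B\langle w,y\rangle\le(1+4\gamma)\sum_t\langle p_t,g_t\rangle+2\gamma B/k.$$
The first claim follows from $\mathbb E\langle p_t,g_t\rangle\le1/k$.

**Rejections.** We have $\mathbb E\langle\bar w,g_t\rangle\le1/(\gamma k)$. By Markov's inequality, each customer is rejected with probability at most $\gamma$.

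**Retirements.** Put $\kappa=q/Q=\gamma^2/B$ and $z_{t\tau}=\langle r_t,g_\tau\rangle$ for $\tau\in A_t$. Let $F$ be the set of customers with a fatal strike in round $t$, and let $A^+=A_t\cup\{t\}$. For fixed $F$,
$$\begin{aligned}\phi_j(A^+)-\phi_j(A^+\setminus F)&=-\mathbb E_v\ln\langle x_{A^+,j},(1+\gamma)^{-v_F}\rangle\\
&\ge\frac\gamma{(1+\gamma)^2}\sum_a\mathbb E_v\big[x_{A_t,j}(a)\mathbf 1\{v_F(a)\ge1\}\big]\\
&\ge\frac\gamma{(1+\gamma)^2}\sum_ar_{t,j}(a)\Pr(v_F(a)\ge1).\end{aligned}$$
The first inequality uses $-\ln z\ge1-z$ and $x_{A^+,j}\ge x_{A_t,j}/(1+\gamma)$. The second holds because both factors increase with $v_F(a)$ when the other votes are fixed.

Given the round's items, customers join $F$ independently, with probabilities
$$\omega_\tau=1-\prod_i\big(1-\kappa g_\tau(a_t^i)\big)\le\kappa k\le1.$$
Since $1-e^{-z}\ge z/2$ on $[0,1]$, averaging over the items gives $\mathbb E\omega_\tau\ge\frac38\kappa kz_{t\tau}$. Also $q\sum_\tau\omega_\tau\le q\kappa kB\le1$. Averaged over $F$, the probability that $v_F(a)\ge1$ is therefore
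$$1-\prod_\tau\big(1-\omega_\tau qg_\tau(a)\big)\ge\frac q2\sum_\tau\omega_\tau g_\tau(a).$$
As $(1+\gamma)^{-2}\ge0.64$, removing $F$ lowers $\sum_jw(j)\phi_j$ by at least $0.12\,q\gamma\kappa k\sum_\tau z_{t\tau}^2$ in conditional expectation.

By (3), additions raise this nonnegative potential by at most $4q\gamma B/(3k)$ in expectation over the epoch. Hence $\kappa k\,\mathbb E\sum_{t,\tau}z_{t\tau}^2\le16B/k$. There are at most $B^2$ pairs $(t,\tau)$, so Cauchy–Schwarz gives
$$\kappa k\,\mathbb E\sum_{t,\tau}z_{t\tau}\le\sqrt{\kappa kB^2\cdot16B/k}=4\gamma B.$$

The admission test implies $\langle p_t,g_\tau\rangle\le z_{t\tau}+1/(\gamma k)$. The expected number of strikes, divided by $Q$, is thus at most $4\gamma B+\kappa B^2/\gamma=5\gamma B$. This quantity bounds the expected number of retirements under each of the two rules. Adding the rejections gives $11\gamma B$. ∎

### B.4 Proof of Lemma 7

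Fix a customer $\tau$. The *transcript* consists of the ordered items, the pairs $(J_u,\zeta_u)$, and the strikes of all other customers, including which were fatal. We compare the ideal run with a *reference run* that never admits $\tau$. The reference run has the same law under any two adversaries that differ only in map $\tau$.

It suffices to show that the likelihood ratio of the two transcripts lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, except on an event of probability at most $\delta/8$ under each. Passing through the reference run then gives the parameters $\varepsilon$ and $(1+e^{\varepsilon/2})\delta/8\le\delta/2$.

**One slot.** Write $g=g_\tau$ and $\eta=q\gamma$. Number the slots after round $\tau$ in its epoch by $i=1,2,\dots$, and let $a_i$ be their items. Let $p_i^+$ and $p_i^-$ be the laws of $a_i$ with and without $\tau$ live. Both are determined by the earlier transcript.

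Adding the votes of $\tau$ changes a block distribution $x$ to $x(a)(1+\gamma v_\tau(a))/(1+\gamma\langle x,v_\tau\rangle)$. This lies between $x(a)(1-\gamma\langle x,v_\tau\rangle)$ and $x(a)(1+\gamma v_\tau(a))$. After averaging, the ratio $h_i=p_i^+/p_i^-$ satisfies
$$1-\eta\le h_i(a)\le1+\eta g(a).$$
Let $\mathbb E_\pm$ denote expectation under $p_i^\pm$, and put $\mu=\mathbb E_-g$. Since $\mathbb E_-h_i=1$, we get $\mathbb E_-|h_i-1|\le2\eta\mu$, and so $\mathbb E_-(h_i-1)^2\le2\eta^2\mu$.

Put $\lambda=2L'/\varepsilon'$ and $\vartheta=32\lambda^2\eta^2$. For large $C$ we have $\lambda\eta\le1/20$. For $|z|\le3\lambda$, Taylor's theorem then gives
$$\mathbb E_-h_i^z\le1+8\lambda^2\mathbb E_-(h_i-1)^2\le1+\vartheta\mu/2.$$
Moreover, $\mathbb E_+h_i^z=\mathbb E_-h_i^{z+1}$ and $\mathbb E_\pm e^{-2\vartheta g}\le1-\vartheta\mu/2$. By Cauchy–Schwarz, both $h_i^{\lambda}e^{-\vartheta g}$ and $h_i^{-\lambda}e^{-\vartheta g}$ have mean at most $1$ under each of $p_i^+$ and $p_i^-$.

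**Many slots.** Define $\Lambda_i=\prod_{i'\le i}h_{i'}(a_{i'})$ and the *exposure* $X_i=\sum_{i'\le i}g(a_{i'})$. In either run, the law of $a_i$ given the earlier transcript is a mixture of $p_i^+$ and $p_i^-$. So $\Lambda_i^{\pm\lambda}e^{-\vartheta X_i}$ are supermartingales.

Let $X^*=12Q/q=12B/\gamma^2$. For large $C$ we have $\vartheta X^*\le L'$. By Ville's inequality, the event
$$\mathcal G=\{\,|\ln\Lambda_i|\le\varepsilon'\text{ whenever }X_i\le X^*\}$$
fails with probability at most $2e^{-\lambda\varepsilon'+\vartheta X^*}\le\delta/8$ in each run.

**Retirement.** Fix a transcript, and draw strikes for $\tau$ independently with probabilities $qg(a_i)$, each fatal with probability $1/Q$. Let $I$ be the last slot in which she is live, with $I=0$ if there is none. Apart from the factor for this epoch's probe, the likelihood ratio of the transcript is $\mathbb E\Lambda_I$, where the expectation is over these strikes.

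Let $n_i$ count her strikes through slot $i$. The process $e^{qX_i/2}2^{-n_i}$ is a supermartingale, and $n_I\le Q+k\le2Q$. Thus $\mathbb Ee^{qX_I/2}\le4^Q$. Since $\eta\le q/4$ and $n\ge B\ge1/\varepsilon'$,
$$\mathbb E\big[e^{\eta X_I}\mathbf 1\{X_I>X^*\}\big]\le e^{-3Q}4^Q\le1/n\le\varepsilon'.$$
We always have $\Lambda_I\le e^{\eta X_I}$. Hence, on $\mathcal G$,
$$e^{-3\varepsilon'}\le(1-\varepsilon')e^{-\varepsilon'}\le\mathbb E\Lambda_I\le e^{\varepsilon'}+\varepsilon'\le e^{3\varepsilon'}.$$
Whatever the strikes, the probe changes the ratio by a factor of at most $(1+\varepsilon')/(1-\varepsilon')\le e^{3\varepsilon'}$ in either direction. As $6\varepsilon'=\varepsilon/2$, the lemma follows. ∎

### B.5 Proof of Lemma 8

Expose each ticket when it is used. Let $Y$ count the votes and marks ever placed on it. Given the past and its block $j$, this is a sum of independent Bernoulli variables with mean $\mu_j\le M$, where $M=2qBP\ge1$. The admission test gives $\sum_jw(j)\mu_j\le M/(\gamma^2k)$. Conditionally on the past,
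$$\mathbb Ee^{Y/M}\le\sum_jw(j)e^{2\mu_j/M}\le1+\frac7{\gamma^2k}.$$
Over the epoch's $kB$ tickets, $\mathbb E\exp(\sum Y/M)\le e^{7B/\gamma^2}$. The halting threshold equals $9MB\ln(eT)/\gamma^2$, so it is exceeded with probability at most $(eT)^{-2B}$. A union bound over the epochs completes the proof. ∎

## Appendix C: Proof of Theorem 5

Use the categories of Section 3, and put
$$\lambda=20/\alpha,\qquad\beta=e^{-\lambda},\qquad\ell=\lfloor k/\varepsilon\rfloor,\qquad m=\lceil\beta^3n/(96s)\rceil.$$
Place each item in $H$ independently with probability $\rho=k/n$. There are $m$ phases of $\ell$ rounds, cut off at time $T$ or followed by zero functions. The profile $X_u$ of phase $u$ contains $H$, and contains each other item independently with probability $\beta$. In round $t$ of this phase, draw $j_t$ uniformly and let $f_t(S)$ indicate that $S$ meets $X_u\cap U_{j_t}$.

This adversary is oblivious. Each category meets $H$ with probability at least $1/2$. So the best fixed set earns at least $\frac12\min\{T,m\ell\}$ in expectation.

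Fix a round $t$ in phase $u$. Apply Proposition 2 with $V=H$, $\mu_0=\mathrm{Ber}(\beta)$, $\mu_1=\mathrm{Ber}(1)$, and $\xi$ the random tape, so that $\nu_a=\rho$. The messages are the states after phases $1,\dots,u-1$, followed by $O=S_t$. For small $c$,
$$h\le(m-1)s+k\ln(en/k)\le\beta^3n/48.$$
Hence $\mathbb E|S_t\cap H|\le12k^2/n+\beta k/2\le\beta k$.

For the other items, define
$$Y_j=\lambda|(S_t\cap X_u\cap U_j)\setminus H|-|S_t\cap U_j|\le\lambda k.$$
Modify the run by resampling $X_u\cap U_j$ given $H$. Each displayed item of $U_j$ then contributes a factor of at most $(1+\beta e^\lambda)/e<1$ to $\mathbb Ee^{Y_j'}$. Both runs use oblivious adversaries, so the proof of Proposition 1 applies under oblivious privacy. It gives $\mathbb EY_j\le2+3e^2\lambda\ell\delta\le3$ for small $c$. Summing over $j$,
$$\mathbb E|(S_t\cap X_u)\setminus H|\le4k/\lambda.$$

Therefore $\mathbb Ef_t(S_t)\le\frac1k\mathbb E|S_t\cap X_u|\le\beta+4/\lambda\le\alpha/4$. The expected $\alpha$-regret is at least $\frac\alpha4\min\{T,m\ell\}$, and $m\ell\ge\beta^3nk/(192\varepsilon s)$. Some fixed stream attains this bound. ∎
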